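# Answering a Fixed Path Query under Linear Existential Rules: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under linear existential rules, answering conjunctive queries is PSpace-complete, whereas Baget, Bienvenu, Mugnier and Thomazo showed that plain reachability is ExpTime-complete. We ask which path queries cause this increase. We fix a non-trivial Boolean query and take the data and the rules (with atomic heads) as input. We prove a dichotomy for *navigational queries*, a class that contains unions of conjunctive two-way regular path queries, regular queries and monadic Datalog. If the query is bounded, that is, equivalent to a union of conjunctive queries, the problem is PSpace-complete in general, NP-complete for non-recursive rules, and NL-complete under every sufficiently large arity bound. Otherwise it is ExpTime-complete, PSpace-complete and PTime-complete, respectively. It is decidable which case holds. The lower bounds extend to all unbounded queries definable in both Datalog and monadic second-order logic. For regular queries, an NL/PTime dichotomy also holds at small arities, although its border moves. Finally, we exhibit an unbounded context-free path query that can be answered in PSpace.

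## 1 Introduction

In ontology-mediated query answering, a query is evaluated over everything that follows from a database and an ontology. *Linear existential rules*, whose body is a single atom, form one of the simplest ontology languages used for this purpose. They generalize inclusion dependencies and the positive axioms of DL-Lite$_\mathcal R$. Answering conjunctive queries (CQs) under such rules is PSpace-complete.

Baget et al. (2026) determined what happens for conjunctive two-way regular path queries (CRPQs). The problem becomes ExpTime-complete, and their lower bound holds for the single query $p^*$. The increase is therefore not a matter of query size. This raises a question that, to our knowledge, has not been considered: *which queries cause it?*

**Example 1 (Running example).** Consider a bibliographic database with binary predicates $\mathsf{wrote}$ and $\mathsf{cites}$, and the queries

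$$
\begin{aligned}
q_1&=(\mathsf{wrote}\cdot\mathsf{wrote}^-)^+(\mathsf{Ann},\mathsf{Bob}),\\
q_2&=\exists x.\ \mathsf{cites}^+(x,x),\\
q_3&=\exists x,y,z.\ \mathsf{cites}^+(x,y)\wedge\mathsf{cites}^+(y,z)\wedge\mathsf{cites}^+(x,z).
\end{aligned}
$$

The recursion in $q_3$ is only apparent, since $q_3$ holds exactly when there are two consecutive citations. The other two queries are not equivalent to unions of CQs (UCQs). They might still be cheaper than directed reachability: $q_1$ only tests undirected connectivity, and $q_2$ has no endpoints. We will see that they are not.

**Contributions.** We classify all *navigational queries*. These are built from atoms by conjunction, disjunction, existential quantification, transitive closure of binary formulas, and monadic recursion. Table 1 gives the result (Theorem 17). In each row, the left entry is a nondeterministic class and the right entry is the corresponding alternating class. Thus any recursion that cannot be eliminated from the query has exactly the cost of alternation.

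| Linear rulesets | $q$ equivalent to a UCQ | every other $q$ |
|---|---|---|
| arity at most $w$ | NL-c | PTime-c |
| non-recursive | NP-c | PSpace-c |
| arbitrary | PSpace-c | ExpTime-c |

*Table 1. Answering a fixed non-trivial navigational query $q$. The first row holds for all sufficiently large $w$. For unions of CRPQs over predicates of arity at most three, it holds for all $w\ge3$.*

The ExpTime lower bound was known for reachability, and the matching upper bound for CRPQs. We extend both to the whole class. We also examine the limits of the dichotomy.

- The lower bounds in the right column hold for every unbounded query that is definable in both Datalog and monadic second-order logic (MSO).
- For regular queries, the problem is in NL or PTime-complete at every arity bound, and the case is decidable. At arity two, unbounded queries occur on both sides.
- Some unbounded context-free path query is in PSpace. So the ExpTime lower bound does not extend to all of Datalog, unless PSpace = ExpTime.

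**Paper organization.** After the preliminaries, Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 treats small arities and Section 6 the context-free query. We end with related work (Section 7) and open questions (Section 8).

## 2 Preliminaries

### 2.1 Linear Rules

An *instance* is a finite set of ground atoms. A *linear rule* has the form $\alpha\to\exists\bar z\,\beta$, where $\alpha$ and $\beta$ are constant-free atoms, possibly with repeated variables. As in Baget et al. (2026), heads are atomic, which is no restriction when arity is unbounded. A *knowledge base* (KB) is a pair $\mathcal K=(I,\mathcal R)$ of an instance and a finite set of linear rules. A ruleset is *non-recursive* if the graph linking each body predicate to its head predicate is acyclic.

The *chase tree* of an atom $\alpha$ has its root labeled $\alpha$. A node labeled $\gamma$ has one child for each rule whose body maps to $\gamma$. The child is labeled by the resulting head, with fresh nulls for the existential variables. The labels in the trees of all $\alpha\in I$ form a universal model $\mathrm{chase}(\mathcal K)$.

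Join these trees under a new root with bag $\mathrm{terms}(I)$, and let the bag of every other node be the set of terms in its label. This is a tree decomposition of the chase, which we call the *chase decomposition*.

### 2.2 Queries

Fix a finite set $\sigma$ of predicates and a finite set $C$ of constants. Homomorphisms fix $C$ and may move all other terms. A *query* $q$ is a class of finite sets of $\sigma$-atoms that is closed under homomorphisms. For any set $A$ of atoms, $A\models q$ means that some finite subset of $A$ belongs to $q$. A query is *trivial* if it always holds or never holds.

A *minimal model* of $q$ is a set that satisfies $q$ while none of its proper subsets does. We call $q$ *bounded* if it is equivalent to a UCQ or, equivalently, if its minimal models have bounded size.

**Definition 2 (Navigational query).** Formulas are built from $\sigma$-atoms and unary *intensional* atoms, over variables and constants from $C$. The constructors are $\wedge$, $\vee$, $\exists$, and the transitive closure $[\varphi(x,y)]^+(t,t')$ of a formula with no free variables other than $x,y$. A *navigational query* consists of a sentence and finitely many definitions $P(x)\leftarrow\varphi(x)$ of intensional predicates, under least fixpoint semantics. It is a *regular query* if it has no intensional predicates (cf. Reutter et al. 2017).

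Unions of CRPQs are regular queries, because the empty word can be removed from a path atom by adding a disjunct that identifies its endpoints.

An *expansion* is a CQ obtained by choosing disjuncts, replacing closures by finite chains, and unfolding intensional atoms until none remains. A navigational query is the union of its expansions. It is definable in MSO and in Datalog. As for every Datalog query, its expansions have bounded treewidth and it can be evaluated in PTime. A fixed regular query can be evaluated in NL.

We write $\mathcal K\models q$ if $\mathrm{chase}(\mathcal K)\models q$. For Datalog queries, this is the usual certain answer semantics. We study three problems:

- $\mathrm{Ans}(q)$: given $\mathcal K$, decide whether $\mathcal K\models q$;
- $\mathrm{Ans}_{\rm nr}(q)$: its restriction to non-recursive rulesets;
- $\mathrm{Ans}_w(q)$: its restriction to predicates of arity at most $w$, where $w$ is always at least the maximal arity in $\sigma$.

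A query with answer variables gives rise to finitely many Boolean queries, one for each pattern of equalities among the answer constants and $C$. Our results apply to each of them.

### 2.3 Patterns

A *pattern* $\varphi(\bar x)$ is a CQ over $\sigma$ and $C$ with distinct free variables $\bar x$, which need not all occur in it. A *context* is a pair $(D,\bar a)$ of a finite set of $\sigma$-atoms and a tuple of terms, possibly with repetitions. We write $D+\varphi(\bar a)$ for $D$ together with a copy of $\varphi$ in which $\bar x$ is replaced by $\bar a$ and the quantified variables by fresh terms.

**Definition 3 (Entailment modulo $q$).** We write $\varphi\vdash\psi$ if, for all contexts,
$$D+\psi(\bar a)\models q\quad\text{implies}\quad D+\varphi(\bar a)\models q .$$
We write $\varphi\equiv\psi$ if both directions hold. The query has *finite index* if $\equiv$ has finitely many classes for each number of free variables.

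**Lemma 4.**

1. If $\psi$ maps homomorphically to $\varphi$, fixing the free variables, then $\varphi\vdash\psi$.
2. The relation $\vdash$ is a preorder. It is preserved by conjunction with a pattern, by existential quantification, and by substituting variables or constants from $C$ for free variables.
3. If $\varphi\vdash\psi_1$ and $\varphi\vdash\psi_2$, then $\varphi\vdash\psi_1\wedge\psi_2$.

*Proof.* Item 1 is closure under homomorphisms. For item 2, a further conjunct can be made part of $D$, while quantification and substitution only restrict the choice of $\bar a$. For item 3, we have $\varphi\vdash\varphi\wedge\varphi\vdash\psi_1\wedge\varphi\vdash\psi_1\wedge\psi_2$. ∎

We use this lemma without further mention. The next one is a standard form of MSO compositionality (Courcelle and Engelfriet 2012; see also Bodirsky et al. 2021).

**Lemma 5.** Every MSO-definable query has finite index.

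*Proof.* Let $m$ be the quantifier rank of a defining sentence, relativized so as to ignore isolated elements. There are finitely many ways $\theta$ to identify variables of $\bar x$ with each other and with constants from $C$. For each of them, record the rank-$m$ theory of $\theta(\varphi)$ with $\theta(\bar x)$ and $C$ distinguished. Now $D+\varphi(\bar a)$ is the union of $D$ and a copy of some $\theta(\varphi)$, and these overlap only in distinguished terms. Its rank-$m$ theory is therefore determined by the context and the recorded theories. ∎

For a query of finite index, we fix a representative of every class. For each pair of classes with $\varphi\nvdash\psi$, we also fix a context that witnesses this, called a *test context*. For a fixed number of free variables, the class of a given pattern can then be found with a constant number of evaluations of $q$.

## 3 Answering a Fixed Query: Upper Bounds

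The bounds for bounded queries follow from standard arguments.

**Proposition 6.** If $q$ is bounded, then $\mathrm{Ans}_w(q)\in$ NL, $\mathrm{Ans}_{\rm nr}(q)\in$ NP, and $\mathrm{Ans}(q)\in$ PSpace.

*Proof.* A KB entails a CQ iff some sequence of piece-rewriting steps turns it into a CQ that maps to the instance (König et al. 2015). With linear rules, a step never increases the number of atoms. Guessing a disjunct and then the steps therefore takes polynomial space, and logarithmic space if arity is bounded. With non-recursive rules, chase trees have depth at most $|\mathcal R|$. It then suffices to guess a disjunct, one branch for each of its atoms, and a homomorphism. ∎

For general navigational queries, a match may cross a bag of the chase decomposition arbitrarily often. We show that information about boundedly many terms at a time is nevertheless enough.

### 3.1 Separators of Expansions

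The *graph* of a CQ has its variables as vertices, with an edge between any two that share an atom. A vertex set $S$ is a *minimal separator* of a graph $G$ if $G-S$ has two components whose neighborhood is all of $S$.

**Lemma 7.** For every navigational query there is an $r$ such that all minimal separators in the graphs of its expansions have at most $r$ vertices.

*Proof.* Let $\mu(G)$ be the largest number of edges between two disjoint connected vertex sets of $G$. If $S$ is a minimal separator with components $A,B$ as above, the sets $A$ and $B\cup S$ show that $|S|\le\mu(G)$. So it suffices to bound $\mu$. Note that $\mu$ does not increase under deletions or contractions.

Write $H^X$ for $H$ with $X$ made a clique. Suppose a subgraph $H$ meets the rest of $G$ only in $X$. Then a connected set of $G$ meets $H$ in a set that is empty or connected in $H^X$. Hence:

(∗) At most $\mu(H^X)$ of the edges between two disjoint connected sets of $G$ lie in $H$.

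Leave intensional atoms unexpanded for now. We show by induction on $\varphi$ that $\mu(H^X)$ is bounded over the graphs $H$ of its expansions, for any fixed $X$ containing its free variables. By (∗), enlarging $X$ adds at most $|X|^2$, so the choice of $X$ is immaterial. Atoms, disjunction and quantification are immediate. For a conjunction, (∗) gives the sum of the two bounds plus $|X|^2$.

For a closure $[\varphi]^+(x_0,x_n)$, the graph is a necklace. It has junctions $x_0,\dots,x_n$, one bead for each expansion of $\varphi(x_{i-1},x_i)$, and the edge $x_nx_0$ as a last bead. Let $A,B$ be disjoint connected sets.

- If one of them contains no junction, all edges between them lie in one bead.
- Otherwise their junctions form two disjoint cyclic intervals. A bead containing an edge between $A$ and $B$ has one end in each interval, so there are at most two such beads.

In both cases, (∗) and the induction hypothesis give a bound. Equal or constant arguments of the closure correspond to a contraction or to deletions.

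Finally, unfolding an intensional atom glues two graphs along at most one vertex. Two disjoint connected sets cannot both meet both graphs, so all edges between them lie in one of the two. Hence $\mu$ is at most the largest bound obtained for the sentence and the definitions. ∎

**Lemma 8.** Let $G$ be a finite graph whose minimal separators have at most $r$ vertices, and let $\mathcal D$ be a tree decomposition of $G$. Then $G$ has a tree decomposition in which every bag is contained in a bag of $\mathcal D$ and adjacent bags share at most $r$ vertices.

*Proof.* Making all bags of $\mathcal D$ cliques gives a chordal supergraph of $G$. Within it, take an edge-minimal chordal supergraph $H$ of $G$, and take a clique tree of $H$. Every clique of $H$ lies in a bag of $\mathcal D$. The intersection of two adjacent cliques in the tree is empty or a minimal separator of $H$. Every minimal separator of an edge-minimal chordal supergraph of $G$ is a minimal separator of $G$ (Parra and Scheffler 1997). ∎

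### 3.2 Summaries

Fix a navigational query $q$ and a number $r$ as in Lemma 7, at least the maximal arity in $\sigma$. In this subsection, terms outside $C$ also serve as variables of patterns. For a finite set $A$ of $\sigma$-atoms, $(A,T)$ denotes the pattern with atoms $A$ and free variables $T\setminus C$.

**Definition 9 (Summary).** A *summary* over a finite set $B$ of terms is a function $\lambda$ that assigns to each $T\subseteq B\setminus C$ with $|T|\le r$ a class of patterns with free variables $T$. Let $\Phi_\lambda=\bigwedge_T\lambda(T)$, using representatives.

The summary is *coherent* if $\lambda(\emptyset)\not\models q$ and, for each such $T$,
$$\lambda(T)\ \vdash\ \exists\,(B\setminus(T\cup C))\ \Phi_\lambda .$$
It *covers* a $\sigma$-atom $\alpha$ if $\lambda(\mathrm{terms}(\alpha)\setminus C)\vdash\alpha$.

**Proposition 10.** $\mathcal K\not\models q$ iff the bags of the chase decomposition can be given coherent summaries such that adjacent summaries agree on their common arguments, and every node labeled by a $\sigma$-atom has a summary covering that atom.

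*Proof.* (⇒) For a set $T$, consider the patterns $(A,T)$, where $A$ ranges over finite sets of $\sigma$-atoms of the chase. They grow stronger with $A$ and fall into finitely many classes. So all sufficiently large $A$ give the same class, which we take as $\lambda(T)$. Restrict $\lambda$ to each bag. Agreement, covering and $\lambda(\emptyset)\not\models q$ are immediate.

For a bag $B$, choose one $A$ that is large enough for all $T\subseteq B$. Then $(A,B)\vdash(A,T)\equiv\lambda(T)$ for all $T$, so $(A,B)\vdash\Phi_\lambda$. Quantifying the variables outside $T$ gives coherence.

(⇐) The nodes whose bag contains a set $T$ form a subtree, so $\lambda(T)$ does not depend on the node. Suppose that $h$ maps an expansion $J$ to the chase. The preimages of the bags form a tree decomposition of the graph of $J$. Refine it by Lemma 8, choose a root, and assign each atom of $J$ to a bag containing its variables.

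For a bag $\Omega$ of the refinement, let $S_\Omega$ be its intersection with its parent, or $\emptyset$ at the root. Let $J_\Omega$ be the pattern formed by the atoms assigned to the subtree of $\Omega$, with free variables $S_\Omega$. We prove from the leaves upwards that
$$\lambda(h(S_\Omega)\setminus C)\ \vdash\ J_\Omega(h(S_\Omega)).$$

Choose a bag $B\supseteq h(\Omega)$ of the chase decomposition, and let $\Phi$ be the conjunction of its summary. By induction, $\Phi\vdash J_{\Omega'}(h(S_{\Omega'}))$ for every child $\Omega'$. If $\gamma$ is assigned to $\Omega$, then $h(\gamma)$ is covered at its own node and its terms outside $C$ lie in $B$, so $\Phi\vdash h(\gamma)$. The pattern $J_\Omega(h(S_\Omega))$ maps homomorphically to the conjunction of all these patterns. Hence $\Phi\vdash J_\Omega(h(S_\Omega))$. Quantifying the variables outside $h(S_\Omega)$ and applying coherence proves the claim.

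At the root we obtain $\lambda(\emptyset)\vdash J$. Since $J\models q$, the empty context gives $\lambda(\emptyset)\models q$, a contradiction. ∎

### 3.3 Bounded Arity

Now fix an arity bound $w$. We exchange the usual roles: the query becomes a fixed TBox in the description logic $\mathcal{EL}$, and the ruleset becomes an ABox.

A *link* is a triple $\ell=(n,n',\iota)$, where $n,n'\le w$ and $\iota$ is a partial injection from $\{x_1,\dots,x_{n'}\}$ to $\{x_1,\dots,x_n\}$. For a pattern $\varphi(x_1,\dots,x_{n'})$, obtain $f_\ell(\varphi)$ by quantifying the variables outside the domain of $\iota$ and renaming the others by $\iota$.

Let $\Sigma$ contain a role name for every link, and a concept name $B_{n,\gamma}$ for every $n\le w$ and every $\sigma$-atom $\gamma$ over $x_1,\dots,x_n$. An individual $d$ of a $\Sigma$-ABox unfolds into patterns
$$U^0_{d,n}=\bigwedge_{B_{n,\gamma}(d)}\gamma,\qquad U^{i+1}_{d,n}=U^0_{d,n}\wedge\bigwedge_{\substack{\ell(d,d')\\ \ell=(n,n',\iota)}}f_\ell(U^i_{d',n'}),$$
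where the conjunctions range over assertions of the ABox.

Let $L_n$ be the finite set of classes with $n$ free variables generated from constant-free atoms and empty patterns by conjunction and the maps $f_\ell$. Take a concept name $A_\kappa$ for each $\kappa\in L_n$, and a concept name $A_\Gamma$ for each test context $\Gamma=(D,\bar a)$ for these classes. The TBox $\mathcal T$ consists of all well-sorted axioms
$$\top\sqsubseteq A_{[\text{empty}]},\qquad B_{n,\gamma}\sqsubseteq A_{[\gamma]},\qquad A_\kappa\sqcap A_{\kappa'}\sqsubseteq A_{\kappa\wedge\kappa'},\qquad \exists\ell.A_\kappa\sqsubseteq A_{f_\ell(\kappa)},$$
together with $A_\kappa\sqsubseteq A_\Gamma$ whenever $D+\kappa(\bar a)\models q$.

**Lemma 11.** Let $\Gamma=(D,\bar a)$ with $|\bar a|=n$. A $\Sigma$-ABox and $\mathcal T$ entail $A_\Gamma(d)$ iff $D+U^i_{d,n}(\bar a)\models q$ for some $i$.

*Proof.* By induction on $i$, the assertion $A_{[U^i_{d,n}]}(d)$ is entailed. Conversely, by induction on derivations, if $A_\kappa(d)$ is entailed with $\kappa\in L_n$, then $U^i_{d,n}\vdash\kappa$ for some $i$. ∎

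From a KB of arity at most $w$, we build a $\Sigma$-ABox in logarithmic space. Its individuals are the atoms over the predicates of the KB, with their distinct terms renamed $x_1,\dots,x_n$ in order of first occurrence. It contains $B_{n,\alpha}(\alpha)$ if $\alpha$ is a $\sigma$-atom. It contains $\ell(\alpha,\beta)$ if a rule produces $\beta$ from $\alpha$, where $\ell$ records the shared terms. Then $U^i_{\alpha,n}$ is homomorphically equivalent to the $\sigma$-part of the chase tree of $\alpha$, cut at depth $i$.

Let $\kappa_\alpha$ be the class at which these patterns stabilize. By Lemma 11, it is determined by the entailed assertions $A_\Gamma(\alpha)$. Obtain $I^*$ from $I$ by replacing each atom $\alpha$ with a copy of $\kappa_\alpha$ on its terms. Distinct chase trees share only terms of their roots, so we can replace their sufficiently deep cuts one at a time. This gives
$$\mathcal K\models q\iff I^*\models q.\tag{1}$$

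**Theorem 12.** For every navigational query $q$, we have $\mathrm{Ans}_w(q)\in$ PTime, $\mathrm{Ans}_{\rm nr}(q)\in$ PSpace, and $\mathrm{Ans}(q)\in$ ExpTime.

*Proof.* The first bound follows from (1), since instance checking in $\mathcal{EL}$ is in PTime.

For the others we use Proposition 10. A summary over $B$ has $O(|B|^r)$ entries of constant size, and its coherence can be tested in polynomial time. With non-recursive rules, the chase decomposition has polynomial depth. A depth-first search through all summaries then runs in polynomial space.

In general, consider the pairs of an atom and a coherent summary over its terms that covers it if it is a $\sigma$-atom. Up to renaming terms outside $C$, there are exponentially many. Repeatedly delete a pair if some child of its atom has no surviving summary that agrees with it. A pair survives iff its summary extends to the whole chase tree of its atom. It remains to try the exponentially many summaries over $\mathrm{terms}(I)$. ∎

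## 4 Answering a Fixed Query: Lower Bounds

Baget et al. simulate universal and existential choices by composing $p$-paths in series and in parallel. To use this idea for an arbitrary query, we need a pattern that can replace the $p$-edge. The difficulty is that copies of a pattern may combine into unintended matches.

### 4.1 Wires

A *network* is a finite directed acyclic multigraph $G$ with distinct vertices $s$ and $t$, where $s$ has no incoming edge and $t$ has no outgoing edge. A *step* is a pattern $e(\bar x,\bar y,\bar z)$ with $|\bar x|=|\bar y|$.

Give each vertex $v$ of $G$ its own tuple $\bar u_v$ of variables, with $\bar u_s=\bar x$ and $\bar u_t=\bar y$. Let $G[e](\bar x,\bar y,\bar z)$ be the conjunction of $e(\bar u_v,\bar u_{v'},\bar z)$ over all edges $(v,v')$, with the other tuples $\bar u_v$ quantified.

**Definition 13 (Wire).** A *wire* for $q$ is a step $e$ with a context $(D,\bar a\bar b\bar c)$ such that, for every network $G$:

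1. if $G$ has a directed path from $s$ to $t$, then $D+G[e](\bar a,\bar b,\bar c)\models q$;
2. if $s$ and $t$ lie in different components of the underlying undirected graph, then $D+G[e](\bar a,\bar b,\bar c)\not\models q$.

**Example 1 (continued).** A wire for $q_1$ is $\exists p.\,\mathsf{wrote}(x,p)\wedge\mathsf{wrote}(y,p)$, with $D=\emptyset$ and ends $\mathsf{Ann},\mathsf{Bob}$. A wire for $q_2$ is $\mathsf{cites}(x,y)$, with $D=\{\mathsf{cites}(b,a)\}$ and ends $a,b$.

Define the composition of two steps, and the *cut* of a step, by
$$e\circ e'=\exists\bar u.\ e(\bar x,\bar u,\bar z)\wedge e'(\bar u,\bar y,\bar z),\qquad \check e=\exists\bar u\,e(\bar x,\bar u,\bar z)\ \wedge\ \exists\bar v\,e(\bar v,\bar y,\bar z).$$

**Lemma 14.** If $e\circ e\equiv e$ and $\check e\nvdash e$, then $e$ is a wire for a suitable context.

*Proof.* Choose a context in which $e$ satisfies $q$ and $\check e$ does not. We have $e^n\equiv e$ for all $n\ge1$. If $G$ has a path of length $n$ from $s$ to $t$, then $G[e]\vdash e^n\vdash e$. This proves item 1.

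For item 2, let $n$ be the number of vertices of $G$. Consider the patterns
$$P=\bigwedge_{1\le i\le n}e(\bar u_{i-1},\bar u_i,\bar z),\qquad T=\bigwedge_{0\le i<j\le n}e(\bar u_i,\bar u_j,\bar z),$$
with all $\bar u_i$ free. For $i<j$ we have $P\vdash e^{j-i}(\bar u_i,\bar u_j,\bar z)\vdash e(\bar u_i,\bar u_j,\bar z)$. Hence $P\vdash T$, and
$$\exists\bar u\,e(\bar u_0,\bar u,\bar z)\ \equiv\ \exists\bar u_1\dots\bar u_n\,P\ \vdash\ \exists\bar u_1\dots\bar u_n\,T .$$

Order the component of $s$ topologically, starting with $s$. This maps its part of $G[e]$ into $T$, sending $\bar x$ to $\bar u_0$. So the first conjunct of $\check e$ entails that part. Symmetrically, order the rest of $G$ topologically, ending with $t$. The second conjunct then entails the remaining part. Thus $\check e\vdash G[e]$, and $G[e]$ does not satisfy $q$ in the chosen context. ∎

We find such a step inside any sufficiently large minimal model.

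**Proposition 15.** Let $q$ have finite index and, for some $k$, arbitrarily large minimal models of treewidth at most $k$. Then $q$ has a wire. If $q$ is an unbounded union of CRPQs, it has a wire $e(x,y)$ that is a path of binary atoms, in either orientation, from $x$ to $y$.

*Proof.* Let $M$ be a very large minimal model of treewidth at most $k$. Take a rooted binary tree decomposition of width at most $k$ whose leaves correspond bijectively to the atoms of $M$. Some branch has at least $\log_2|M|$ branching nodes. The subtrees hanging off this branch, together with its last leaf, partition $M$ into non-empty sets $M_1,\dots,M_n$ with $n>\log_2|M|$.

Let $X_i$ be the set of terms outside $C$ that occur both in $M_1\cup\dots\cup M_i$ and in $M_{i+1}\cup\dots\cup M_n$. It lies within a bag, so $|X_i|\le k+1$. By the sunflower lemma, we can select many indices whose sets $X_i$ have the same size and the same pairwise intersection. Enumerate this intersection as $\bar z$, and the remainder of $X_i$ as $\bar u_i$. The tuples $\bar u_i$ are pairwise disjoint.

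For selected $i<j$, the segment $M_{i+1}\cup\dots\cup M_j$ shares with the rest of $M$ only terms in $X_i\cup X_j\cup C$. We view it as a step $e_{ij}(\bar u_i,\bar u_j,\bar z)$. For selected $i<j<l$, no term of $\bar u_j$ occurs in $M_1\cup\dots\cup M_i$ or after $M_l$, since it would then belong to $X_i$ or $X_l$. Likewise, no term of $\bar u_i$ occurs in $e_{jl}$, and no term of $\bar u_l$ occurs in $e_{ij}$. Hence $e_{il}=e_{ij}\circ e_{jl}$.

By finite index and Ramsey's theorem, there are selected indices $i<j<l<m$ all of whose segments are equivalent. Put $e=e_{ij}$. Then
$$e\circ e\equiv e_{ij}\circ e_{jl}=e_{il}\equiv e .$$

Let $D$ be $M$ without the segment $e_{im}$. Adding $e_{im}\equiv e$ to $D$ gives $M$, which satisfies $q$. Adding instead
$$\exists\bar u_j\,e_{ij}\wedge\exists\bar u_l\,e_{lm}\ \equiv\ \check e$$
gives $M$ without the non-empty segment $e_{jl}$. By minimality, this set does not satisfy $q$. So $\check e\nvdash e$, and Lemma 14 applies.

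Now let $q$ be an unbounded union of CRPQs. Choose a minimal model inside each expansion. The query is the union of these models, so their sizes are unbounded. An expansion consists of boundedly many atoms and boundedly many paths with private inner variables. Thus a large chosen model $M$ has many atoms on one path.

Select many inner variables $u_1,u_2,\dots$ along this path, with an atom of $M$ between any two. Let $e_{ij}(u_i,u_j)$ consist of the atoms of $M$ between $u_i$ and $u_j$, and argue as before. The resulting step $e$ misses no atom of its stretch of the path, since otherwise it would map homomorphically to $\check e$. ∎

### 4.2 From Wires to Alternation

Consider a monotone circuit whose gates are true, false, or binary AND or OR gates. Associate a network $G_g$ with each gate $g$:

- for true, a single edge from $s$ to $t$;
- for false, two isolated vertices;
- for AND, the series composition of the networks of its inputs $g_1,g_2$;
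- for OR, their parallel composition.

By induction, $G_g$ has a directed path from $s$ to $t$ if $g$ evaluates to true. Otherwise $s$ and $t$ lie in different components.

Let $e$ be a wire with context $(D,\bar a\bar b\bar c)$. We may assume that $e$ is constant-free, by extending $\bar z$ and moving its constants into $\bar c$. Let $\bar v$ be its quantified variables. We use the following rules, with fresh predicates $p_g$, $m_g$ and $\mathsf{edge}$:

$$
\begin{array}{ll}
\text{OR:}&p_g(\bar x,\bar y,\bar z)\to p_{g_i}(\bar x,\bar y,\bar z)\quad(i=1,2)\\[3pt]
\text{AND:}&p_g(\bar x,\bar y,\bar z)\to\exists\bar u\ m_g(\bar x,\bar u,\bar y,\bar z)\\
&m_g(\bar x,\bar u,\bar y,\bar z)\to p_{g_1}(\bar x,\bar u,\bar z)\\
&m_g(\bar x,\bar u,\bar y,\bar z)\to p_{g_2}(\bar u,\bar y,\bar z)\\[3pt]
\text{true:}&p_g(\bar x,\bar y,\bar z)\to\exists\bar v\ \mathsf{edge}(\bar x,\bar y,\bar z,\bar v)\\
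&\mathsf{edge}(\bar x,\bar y,\bar z,\bar v)\to\gamma\quad\text{for each atom }\gamma\text{ of }e.
\end{array}
$$

The instance is $D\cup\{p_o(\bar a,\bar b,\bar c)\}$, where $o$ is the output gate and all terms are read as constants. No rule applies to a $\sigma$-atom, so the $\sigma$-part of the chase is $D+G_o[e](\bar a,\bar b,\bar c)$. By Definition 13, the KB entails $q$ iff the circuit evaluates to true.

**Theorem 16.**

1. If $q$ is non-trivial, then $\mathrm{Ans}_w(q)$ is NL-hard, $\mathrm{Ans}_{\rm nr}(q)$ is NP-hard, and $\mathrm{Ans}(q)$ is PSpace-hard.
2. If $q$ is unbounded and definable in both Datalog and MSO, then $\mathrm{Ans}_w(q)$ is PTime-hard for all sufficiently large $w$, $\mathrm{Ans}_{\rm nr}(q)$ is PSpace-hard, and $\mathrm{Ans}(q)$ is ExpTime-hard. For unions of CRPQs, it suffices that $w$ is at least 3 and at least the maximal arity in $\sigma$.

*Proof.* We begin with item 2. The minimal models contained in the Datalog expansions of $q$ have bounded treewidth. They have unbounded size, because $q$ is their union. By Lemma 5 and Proposition 15, $q$ has a wire.

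*Bounded arity.* The construction above is a logspace reduction from the monotone circuit value problem, and its arities depend only on $q$. If the wire is a path $r_1\cdots r_n$, the predicates $p_g$ are binary and the $m_g$ are ternary. We then replace the rules for true gates by $p_g(x,y)\to d_1(x,y)$, by $d_n(x,y)\to r_n(x,y)$, and, for $i<n$, by
$$d_i(x,y)\to\exists u\,h_i(x,u,y),\qquad h_i(x,u,y)\to r_i(x,u),\qquad h_i(x,u,y)\to d_{i+1}(u,y).$$
Here $r^-(x,u)$ stands for $r(u,x)$. All new predicates have arity at most three.

*Unbounded arity.* Take an alternating machine that works on $n$ binary cells, with $n$ polynomial in the input length, and halts on all branches. Assume that every non-halting configuration has two successors. Its reachable configurations form a monotone circuit, whose rules we can write succinctly.

For a configuration with state $\eta$, head position $i$ and tape $b_1\dots b_n$, use predicates $p_{\eta,i}$ and $m_{\eta,i}$ with the additional arguments $(0,1,b_1,\dots,b_n)$. Here $0$ and $1$ are distinct fresh constants. Write the rules once for each $\eta$, each $i$ and each scanned bit $b$, with variables $(o_0,o_1,t_1,\dots,t_n)$ in the additional positions. Put $o_b$ in place of $t_i$ in atoms for the current configuration. Put $o_{b'}$ there in atoms for a successor obtained by writing $b'$. The instance encodes the initial configuration.

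There are polynomially many rules, and exactly those for the scanned bit apply to each configuration. So the $\sigma$-part of the chase is as before, and the KB entails $q$ iff the machine accepts. This gives hardness for APSpace = ExpTime (Chandra et al. 1981). For a polynomial-time machine, we also index the predicates by the time step. The ruleset is then non-recursive, which gives hardness for APTime = PSpace.

For item 1, take a minimal model $M$, necessarily non-empty, and an atom $\gamma\in M$. Use the same construction with $D=M\setminus\{\gamma\}$, with empty $\bar x,\bar y$, and with a single atom $e(\bar z)$ such that $e(\bar c)=\gamma$. If there are no AND gates, the $\sigma$-part of the chase is $M$ when the circuit is true and $D$ otherwise. Evaluating such circuits is NL-hard. Machines without universal states give the other two bounds. ∎

**Theorem 17.** Let $q$ be a non-trivial navigational query. Then $\mathrm{Ans}_w(q)$, for all sufficiently large $w$, $\mathrm{Ans}_{\rm nr}(q)$ and $\mathrm{Ans}(q)$ are respectively

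- NL-complete, NP-complete and PSpace-complete if $q$ is bounded;
- PTime-complete, PSpace-complete and ExpTime-complete otherwise.

For unions of CRPQs, it suffices that $w$ is at least 3 and at least the maximal arity in $\sigma$. Given $q$, one can decide which case holds.

*Proof.* Combine Proposition 6 with Theorems 12 and 16. For decidability, let $k$ bound the treewidth of the expansions of $q$. The query is bounded iff it has finitely many minimal models of treewidth at most $k$, up to isomorphism. Being a minimal model is expressible in MSO. It is decidable whether an MSO sentence has finitely many finite models of treewidth at most $k$ (Courcelle and Engelfriet 2012). ∎

**Note.** CQs under linear rules have polynomial combined rewritings (Gottlob et al. 2023): the KB and the query can be translated in polynomial time into a database and a first-order query. By Theorem 17, unless PSpace = ExpTime, no unbounded navigational query has such a translation. This remains so if the target is a CRPQ or a linear Datalog program, since these can be evaluated in polynomial space.

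## 5 Answering a Fixed Query at Small Arities

Series composition needs a ternary predicate. With binary predicates only, boundedness is no longer the dividing line.

**Example 18.** The unbounded query $p^+(a,b)$, with $a\neq b$, has $\mathrm{Ans}_2$ in NL. Indeed, a node that creates a null shares at most one term with its parent, so a simple path between two constants visits no null. It suffices to guess a path of constants and check that each of its atoms is entailed, as in Proposition 6.

In contrast, let $\Delta=(l+o)^*\,t\,t^-\,(r^-+o^-)^*$, and consider the query $\bigl(\Delta\,(l^-r\,\Delta)^*\bigr)(a,a)$. Binary rules can unfold a monotone circuit into a tree rooted at $a$. An OR gate has $o$-edges to its inputs, an AND gate has one $l$-edge and one $r$-edge, and a true gate has a $t$-edge. The query describes the usual depth-first evaluation: a walk can leave a gate upwards only if it is true, and can enter a right input only after leaving the left one. So the query holds iff the circuit is true, and $\mathrm{Ans}_2$ is PTime-hard.

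A dichotomy still holds. We use the following result of Lutz and Sabellek (2022). For an $\mathcal{EL}$ TBox, a signature $\Sigma$ and a concept name $A$, deciding whether a given $\Sigma$-ABox entails $A(d)$ is in NL or PTime-hard, and one can compute which case applies.

**Theorem 19.** For every regular query $q$ and every $w$ at least the maximal arity in $\sigma$, the problem $\mathrm{Ans}_w(q)$ is in NL or PTime-complete. The case can be computed from $q$ and $w$.

*Proof.* Apply the cited result to $\mathcal T$, $\Sigma$ and each $A_\Gamma$ from Section 3.3. If all these problems are in NL, then $I^*$ is computable in logarithmic space with an NL oracle. Since $q$ can be evaluated in NL and NL is closed under complement, (1) puts $\mathrm{Ans}_w(q)$ in NL.

Otherwise some $A_\Gamma$ is PTime-hard, say with $\Gamma=(D,\bar a)$. Given a $\Sigma$-ABox, introduce an $n$-ary predicate $p_{d,n}$ for every individual $d$ and every $n\le w$. Translate the assertions into rules:

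- $B_{n,\gamma}(d)$ becomes $p_{d,n}(x_1,\dots,x_n)\to\gamma$;
- $\ell(d,d')$, with $\ell=(n,n',\iota)$, becomes $p_{d,n}(x_1,\dots,x_n)\to p_{d',n'}(y_1,\dots,y_{n'})$, where $y_j=\iota(x_j)$ if this is defined and $y_j$ is existential otherwise.

By Lemma 11, $A_\Gamma(d)$ is entailed iff these rules and the instance $D\cup\{p_{d,|\bar a|}(\bar a)\}$ entail $q$. With Theorem 12, the problem is PTime-complete.

To construct $\mathcal T$, it suffices to decide $\vdash$. The sets $L_n$ are then obtained by saturation, and the test contexts by enumeration. Suppose that $(D,\bar a)$ witnesses $\varphi\nvdash\psi$, and let $h$ map an expansion $J$ to $D+\psi(\bar a)$. Form $D'$ from the atoms of $J$ that $h$ sends into $D$, replacing each variable $v$ with $h(v)\in\bar a\cup C$ by $h(v)$.

Then $J$ maps to $D'+\psi(\bar a)$, and $D'$ maps to $D$ fixing $\bar a$. So $(D',\bar a)$ is also a witness. Its treewidth exceeds that of $J$ by at most $|\bar a|+|C|$. Being a witness is expressible in MSO, and MSO satisfiability is decidable on finite structures of bounded treewidth. ∎

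## 6 A Context-Free Path Query in PSpace

One might expect every unbounded Datalog query to be ExpTime-hard. We now show that this fails, unless PSpace = ExpTime.

Let $a,b$ be binary predicates, let $c$ be a constant, and consider the infinite word
$$W=b\,a\,b\,a^2\,b\,a^3\,b\cdots .$$
Write $W_m$ for its prefix ending in $a^mb$, with $W_0=b$. The query $q_W$ asks for a directed path from $c$ whose label is *not* a prefix of $W$.

A word is not a prefix of $W$ iff it begins with $a$, $bb$ or $baa$, or contains $ba^iba^jb$ with $j\le i$, or contains $ba^iba^{i+2}$. These words form a context-free language, a variant of Goldstine's language (see Autebert et al. 1987). Hence $q_W$ is definable in Datalog.

Let $u_n$ be the prefix of $W$ of length $n$ with its last letter changed. The path from $c$ that spells $u_n$ is a minimal model, so $q_W$ is unbounded. However, a small grammar cannot follow $W$ for long before it first deviates.

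**Lemma 20.** Let $L\subseteq\{a,b\}^+$ be closed under non-empty prefixes. Suppose it is generated by a grammar with $N$ nonterminals and productions of the forms $X\to YZ$, $X\to Y$, $X\to a$ and $X\to b$. If $L$ contains a word that is not a prefix of $W$, then it contains $u_n$ for some $n\le2|W_m|$, where $m=N^2+2$.

*Proof.* By prefix closure, a shortest such word is some $u_n$, and no word of $L$ deviates from $W$ before position $n$. Suppose that $n>2|W_m|$, and fix a derivation tree of $u_n$.

For $1\le i<m$, let $\nu_i$ be the lowest node whose yield covers the factor $ba^ib$. It has two children. The left yield ends in $ba^j$ and the right yield begins with $a^kb$, where $j+k=i$. There are $i\ne i'$ for which the children carry the same pair of nonterminals. Write $i'=j'+k'$ for the corresponding split.

Replace the right subtree of $\nu_i$ by a copy of that of $\nu_{i'}$. The resulting word of $L$ begins with $W_{i-1}a^{j+k'}b$, which has length at most $2|W_m|<n$. This is therefore a prefix of $W$, so $k'=k$.

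Replace instead the left subtree of $\nu_i$ by a copy of that of $\nu_{i'}$, whose yield is a factor of $W_m$. The resulting word contains $ba^{j'+k}ba^{i+1}b$ within its first $2|W_m|$ letters. This is therefore a factor of $W$, so $j'=j$. Hence $i=i'$, a contradiction. ∎

**Theorem 21.** The query $q_W$ is unbounded and definable in Datalog, and $\mathrm{Ans}(q_W)$ is PSpace-complete.

*Proof.* Hardness is Theorem 16(1). For membership, we first transform the KB in polynomial time.

Replace every predicate $p$ by a copy $p'$ with one more argument. This argument holds a fresh constant $d$ in the instance and is passed on by every rule. Add the rules $a'(x,y,z)\to a(x,y)$ and $a'(x,y,z)\to a(x,z)$, and likewise for $b$. Finally, replace the instance by a single atom $\alpha_0$ listing its constants together with $c$ and $d$, and add rules that produce the instance from $\alpha_0$.

Let $L$ be the set of labels of directed $\{a,b\}$-paths from $c$ to $d$ in the new chase. These are exactly the non-empty labels of such paths from $c$ in the old chase. In particular, $L$ is closed under non-empty prefixes.

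We describe $L$ by a grammar, following the loop computation of Baget et al. Its nonterminals are triples $[\alpha,t,t']$, up to renaming, where $t,t'$ are terms of the atom $\alpha$. The productions are:

- $[\alpha,t,t']\to[\alpha,t,t'']\,[\alpha,t'',t']$;
- $[\alpha,t,t']\to[\beta,t,t']$, if $\beta$ is a child of $\alpha$ containing $t$ and $t'$;
- $[a(t,t'),t,t']\to a$ and $[b(t,t'),t,t']\to b$.

The nonterminal $[\alpha,t,t']$ generates exactly the labels of non-empty paths from $t$ to $t'$ in the chase tree of $\alpha$. Soundness is immediate. For completeness, cut a path at every visit to a term of $\alpha$. Each portion is either the edge $\alpha$ itself, or lies in the tree of a single child whose label contains both its ends. Induction on the depth of the part of the tree used completes the argument. Thus $[\alpha_0,c,d]$ generates $L$.

There are exponentially many nonterminals. By Lemma 20, the KB entails $q_W$ iff $u_n\in L$ for some $n$ with polynomially many bits. Guess $n$, and then guess a derivation from the top down. A subtask consists of a nonterminal and an interval of positions, and letters of $u_n$ are computed on demand. At a binary production, solve the shorter interval recursively, and then continue with the longer one in place. The recursion depth is at most $\log_2n$, so the procedure runs in NPSpace = PSpace. ∎

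## 7 Related Work

The closest work is that of Baget et al. (2026), who prove the ExpTime upper bound for CRPQs and the matching lower bound for $p^*$. The series and parallel gadgets in Section 4.2 are theirs. The encoding of a configuration in one atom follows Gottlob and Papadimitriou (2003), as theirs does. Our contribution to the lower bounds is that every unbounded query in Datalog and MSO contains a wire on which these gadgets work.

For DL-Lite, Bienvenu et al. (2015) determine the combined complexity of (C)RPQs, and Bienvenu et al. (2014) show that nesting makes it ExpTime-hard. These results take the query as part of the input. Barceló et al. (2019) prove that boundedness of unions of two-way CRPQs over graph databases is ExpSpace-complete. For such queries, this is the cost of choosing the column in Table 1.

Boundedness separates easy from hard queries in other settings too. Amarilli and Ceylan (2022) show that every unbounded homomorphism-closed query is #P-hard on probabilistic graphs, and the cut of a step resembles their dissociation of an edge. Larose and Tesson (2009) show that finite-domain constraint satisfaction problems are first-order definable or L-hard. Dorochko and Wrona (2026) extend this to a large class of infinite templates. These results concern explicitly given structures, whereas a ruleset describes a structure succinctly. In general, the complexity of an explicit graph problem does not determine that of its hierarchically presented version (Lengauer and Wagner 1992).

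Our upper bounds also borrow ideas. Cutting forbidden structures along minimal separators, and recording only the resulting pieces, is a technique of Hubička and Nešetřil (2015) for building universal structures. Theorem 19 rests on the classification of Lutz and Sabellek (2022), applied with the ruleset in the role of the data.

## 8 Conclusion

For a fixed navigational query, the cost of reasoning with linear rules depends only on whether the query is bounded, apart from trivial queries and small arity bounds. Every unbounded navigational query turns nondeterminism into alternation. Neither nested closures nor monadic recursion adds anything further.

Three questions remain. First, our lower bounds hold for all unbounded queries in Datalog and MSO, but our ExpTime algorithm needs small separators. We do not know which complexities occur in the larger class. Second, Theorem 19 decides the border at arity two without giving a syntactic description of it. Third, Theorem 21 shows that a classification of context-free path queries would need a criterion other than boundedness.
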